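# Sample splitting and selective inference under complete randomization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under independent sampling, an effect chosen on one part of the data can be tested on the other part without adjustment. Shi, Wang and Ding (2023) asked whether such strategies work under complete randomization of a finite population. We show that they do not, and we determine the exact price. Suppose a fraction $p$ of the units is used to choose a contrast involving $d$ outcomes. The worst-case asymptotic one-sided error of the hold-out Neyman interval with critical value $c$ is then $1-\Phi(c-\sqrt{pd})$, whenever this is at most $0.1$. Adding $\sqrt{pd}$ to the normal quantile therefore restores validity after arbitrary selection, for any number of arms and with as few as two hold-out units per arm. This correction is minimax among all procedures that treat the selection as a black box. For such procedures, coverage conditional on selection cannot be restored at any bounded cost. Selection from noise-perturbed means also fails, but admits a smaller sharp correction. The main tool is a sharp Gaussian inequality for adaptively chosen linear functionals.

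**Keywords:** data fission; design-based inference; Ehrhard's inequality; factorial experiment; post-selection inference; potential outcomes

## 1 Introduction

### 1.1 Motivation

A large factorial experiment defines far more effects than can be reported, so the reported effects are usually chosen from the data. Shi et al. (2023) developed a design-based theory for this practice, in which potential outcomes are fixed and only the assignment is random. Their intervals are valid when the selected model converges to a deterministic target, which requires the screened effects to be either zero or well above the noise level. They left open whether sample splitting and selective inference, which need no such separation, work under complete randomization.

A positive answer seems natural, because standard errors derived from independent sampling are conservative for a fixed effect. However, two parts of a finite population are dependent: a surplus in one is a deficit in the other. The dependence is governed by covariances between potential outcomes, which the experiment does not identify. The question is how far selection can exploit it, especially when the number of arms is comparable to the number of units.

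### 1.2 Our contribution

First, we find the exact worst-case error of sample splitting (Theorem 1). Selection acts like a bias of at most $\sqrt{pd}$ standard errors, and this bias is attained. The number of arms does not enter. This gives post-screening inference in factorial designs without conditions on effect sizes, sparsity or heredity (Corollary 1).

Second, we prove lower bounds for all procedures that are not told the selection rule. None is uniformly shorter than the corrected interval, even if it reuses the exploratory data (Theorem 2). Coverage conditional on selection events of probability $\delta$ costs a factor of exact order $\sqrt{\log(1/\delta)}$, whereas it is free under independent sampling (Theorem 3).

Third, we treat selective inference. The truncated-normal interval can have coverage tending to zero (Example 1). For randomized selection by data fission, we find the exact worst-case error (Theorem 4).

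### 1.3 Literature review

Sample splitting goes back at least to Cox (1975), and Rinaldo et al. (2019) give a general theory under independent sampling. Conditional selective inference was developed by Fithian et al. (2014) and Lee et al. (2016). Randomized versions are due to Tian and Taylor (2018), Rasines and Young (2023) and Leiner et al. (2021). Neufeld et al. (2026) review the area. These guarantees rest on independent observations or on a known or estimable covariance.

In design-based inference, Li and Ding (2017) and Shi and Ding (2022) give limit theorems for fixed effects. Ding et al. (2017) and Cohen and Fogarty (2022) explain when conservative covariance estimates suffice. Freidling et al. (2024) give selective randomization tests for sharp null hypotheses. The closest work on splitting is Lu et al. (2025), who use conditional independence given the split to cross-fit covariate adjustments for a prespecified effect. We use the same conditioning. It does not control the discrepancy between the hold-out units and the population in a selected direction, which is our subject.

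Our Gaussian inequality uses the consequence of Ehrhard's (1983) inequality that a convex function of a Gaussian vector is distributed as a convex function of one normal variable. Kwapień (1994) and Paouris and Valettas (2018) used this idea for other purposes.

### 1.4 Notations

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $c_\alpha=\Phi^{-1}(1-\alpha)$. The variable $\xi$ is standard normal and independent of everything else. We write $|\cdot|$ for the Euclidean norm, $x_+=\max(x,0)$, and $\preccurlyeq$ for the semidefinite order. Throughout, $d\ge1$ and $p\in(0,1)$ are fixed, and
$$q=1-p,\qquad b=\sqrt{pd},\qquad \kappa(b)=\frac{\Phi(b)}{b\Phi(b)+\phi(b)}.$$
Since $1/\kappa(b)=\mathbb E(b+\xi\mid b+\xi>0)$ increases in $b$, we have $\kappa(b)\le\sqrt{\pi/2}<c_{0.1}$.

## 2 Randomized experiment: A general setup

There are $N$ units and $Q\ge2$ arms. Unit $i$ has a fixed potential outcome $Y_i(z)\in\mathbb R^d$ under arm $z$. Let $\bar Y(z)$ and $S(z)$ be the population mean and covariance matrix, with divisor $N$. We assume that $S(z)$ is nonsingular. A nonzero weighting vector $f=(f(z))_z\in\mathbb R^{Qd}$ defines the effect
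$$\gamma=\sum_z f(z)^\top\bar Y(z).$$
In a $2^K$ factorial design, $z\in\{0,1\}^K$, and factorial effects correspond to the contrasts $g_{\mathcal K}(z)=\prod_{k\in\mathcal K}(2z_k-1)$.

Suppose inference uses $n(z)\ge2$ units in arm $z$, with sample mean $\hat Y(z)$ and sample covariance $\hat S(z)$. Put $n=\sum_z n(z)$ and
$$\hat\gamma=\sum_z f(z)^\top\hat Y(z),\qquad \hat v^2=\sum_z\frac{f(z)^\top\hat S(z)f(z)}{n(z)},\qquad v^2=\sum_z\frac{f(z)^\top S(z)f(z)}{n(z)}.\tag{1}$$

The unidentified covariances are collected in one matrix. Define
$$y_i(z)=S(z)^{-1/2}\{Y_i(z)-\bar Y(z)\},\qquad x_i=\big(\sqrt{n(z)/n}\;y_i(z)\big)_z,\qquad R=\frac1N\sum_i x_ix_i^\top .$$
Then $\sum_ix_i=0$, and
$$\operatorname{tr}R=d,\qquad 0\preccurlyeq R\preccurlyeq I.\tag{2}$$
The upper bound follows by averaging the Cauchy–Schwarz inequality $(u^\top x_i)^2\le\sum_z\{u(z)^\top y_i(z)\}^2$ over $i$. The trace does not grow with $Q$, and this is why our corrections do not depend on $Q$.

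**Example 1 (Two failures with two arms).** Let $Y_i(z)=(2z-1)(\tau+s_i)$ for $z\in\{0,1\}$, where half of the $s_i$ equal $1$ and half equal $-1$. Take $\gamma=\{\bar Y(1)-\bar Y(0)\}/2=\tau$. On any set of units divided equally between the arms, $\hat\gamma$ equals $\tau$ plus the mean of the $s_i$ in that set.

(a) Let $\tau=0$ and split the experiment into halves. The two estimates are exact negatives of each other, and each $t$ statistic converges to $\mathcal N(0,1/2)$. Given that the first half is significant at level 5%, the 95% interval from the second half misses $\gamma$ with probability tending to one.

(b) Let $\tau=1.97/\sqrt N$, use all units, and select the effect if $|t|>1.96$. Then $t\to1.97$ in probability. The truncated-normal pivot at the true value tends to $0.5/\{\Phi(0.01)+\Phi(-3.93)\}>0.99$. So the effect is selected, and its equal-tailed 95% selective interval misses it, with probability tending to one.

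## 3 Sample splitting in randomized experiments

### 3.1 Proposed procedure

> **Algorithm 1: Corrected sample splitting**
>
> **Input:** hold-out sizes $n(z)\ge 2$; one-sided level $\alpha\le0.1$.
>
> 1. Draw a simple random sample $H$ of $n$ units. Call the remaining units exploratory.
> 2. Assign and analyze the exploratory units in any way, and choose $f$.
> 3. Completely randomize $H$ with arm sizes $n(z)$, and compute (1) on $H$.
>
> **Output:** $\hat\gamma\pm\big\{c_\alpha+\sqrt{(1-n/N)d}\big\}\hat v$.

Let $\mathcal F$ be generated by $H$, the exploratory treatments and outcomes, and any randomization used by the analyst. A *selection rule* is any $\mathcal F$-measurable choice of $f$. Given $\mathcal F$, the hold-out assignment is uniform. Splitting a finished, completely randomized experiment at random within arms is a special case, provided the hold-out treatments and outcomes are hidden during selection.

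### 3.2 Theoretical properties

**Condition 1 (Standardized outcomes).** $\max_{i,z}|y_i(z)|\le M_N$.

**Condition 2 (No dominant unit).** The selected $f$ satisfies $\max_z f(z)^\top S(z)f(z)/n(z)^2\le\ell_N^2v^2$.

**Condition 3 (Order of parameters).** $n/N\to q$, $M_N^2\ell_N\to0$, and $M_N^4\log N/N\to0$.

Conditions of this kind are already used for a fixed $f$. Every $f$ satisfies Condition 2 with $\ell_N^2=1/\min_zn(z)$.

Let $\mathcal C_N$ be the set of pairs of a population and a selection rule that satisfy Conditions 1 and 2. Call a design *balanced* if it is completely randomized with $n_1$ exploratory and $n_2$ hold-out units in each arm, where $n_1/(n_1+n_2)=p$.

**Theorem 1 (Exact worst-case error of sample splitting).**

*(i) Under Condition 3, for any sequence $Q=Q_N$ and every $c>b+\kappa(b)$,*
$$\limsup_{N\to\infty}\ \sup_{\mathcal C_N}\ \mathbb P(\hat\gamma-\gamma>c\hat v)\le\bar\Phi(c-b).$$
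*The same holds for $\gamma-\hat\gamma$. Hence each one-sided error of Algorithm 1 is asymptotically at most $\alpha$.*

*(ii) There are balanced $2^K$ factorial designs, populations with all average effects zero, and rules using only the exploratory treatment–outcome pairs, such that Conditions 1–3 hold and*
$$(\hat\gamma-\gamma)/\hat v\rightsquigarrow\mathcal N(b,1).$$

To see the mechanism, define
$$u(z)=\frac{S(z)^{1/2}f(z)}{v\sqrt{n(z)}},\qquad m=\frac1{\sqrt n}\sum_{i\in H}x_i.\tag{3}$$
Here $|u|=1$, and $m$ has covariance approximately $pR$. Given $\mathcal F$, the $t$ statistic is approximately $\mathcal N(u^\top m,\,1-u^\top Ru)$. For fixed $u$, the reduced variance compensates for the random mean. A selected $u$ can instead point along $m$, whose squared length has mean about $pd$.

The difficulty is that $|m|$ may greatly exceed $b$. Theorem 5 in Appendix A shows that the variance reduction fully compensates for these fluctuations.

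**Corollary 1 (Inference after arbitrary factorial screening).** *Consider a $2^K$ design with $d=1$, bounded $M_N$ and $n/N\to q$. Suppose the ratios $n(z)/n(z')$ and $S(z)/S(z')$ are uniformly bounded. Let any method select, from the exploratory data, a model $\hat{\mathbb M}$ with at most $s_N=o(N)$ terms and a nonzero $f\in\operatorname{span}\{g_{\mathcal K}:\mathcal K\in\hat{\mathbb M}\}$. Then Algorithm 1 has asymptotic coverage at least $1-2\alpha$.*

This covers each effect retained by forward screening. It also covers the restricted least squares estimators of Shi et al. (2023), whose target is then the effect projected onto the selected model.

## 4 Lower bounds for inference after splitting

A *procedure* is a measurable function of the split, all $N$ treatments and observed outcomes, and the selected $f$. It may pool the two parts in any way, but it is not told which rule produced $f$. This is the situation for which sample splitting is designed. In this section $M_N=\log N$ and $\ell_N=N^{-1/2}\log N$.

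### 4.1 Unconditional coverage

**Theorem 2 (Minimax optimality).** *Consider balanced $2^K$ designs with $K\to\infty$ at any rate. Let $\alpha\le0.1$, and let $U$ be a procedure with $\limsup_N\sup_{\mathcal C_N}\mathbb P(U<\gamma)\le\alpha$.*

*(i) For every $t\ge0$,*
$$\limsup_{N\to\infty}\ \inf_{\mathcal C_N}\ \mathbb P\{U\le\gamma+(2b+t)v\}\le\Phi(t-c_\alpha).$$
*The upper limit of Algorithm 1 attains this bound for all $t>c_\alpha+\kappa(b)$.*

*(ii) Suppose also that a procedure $L$ satisfies $\limsup_N\sup_{\mathcal C_N}\mathbb P(L>\gamma)\le\alpha$, and that $\sup_{\mathcal C_N}\mathbb P(U-L>wv)\to0$. Then $w\ge2(c_\alpha+b)$.*

### 4.2 Conditional coverage

Under independent sampling, the hold-out interval remains valid given any exploratory event. Under complete randomization no interval of comparable length has this property, even if the analyst only decides whether to report a prespecified effect.

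**Theorem 3 (The cost of conditioning).** *Consider balanced two-arm designs with $d=1$ and $\gamma=\bar Y(1)-\bar Y(0)$. Fix $\alpha,\delta\in(0,1/4)$. Suppose a procedure $[L,U]$ satisfies*
$$\limsup_{N\to\infty}\ \sup\ \mathbb P(\gamma\notin[L,U]\mid\mathcal A)\le\alpha,$$
*where the supremum is over populations satisfying Condition 1 and events $\mathcal A\in\mathcal F$ with $\mathbb P(\mathcal A)\ge\delta$. Then, along some sequence of such populations,*
$$\liminf_{N\to\infty}\mathbb P\big(U-L\ge\sqrt{pq}\,c_{2\delta}\,v\big)\ge1-4\alpha.$$

Algorithm 1 at one-sided level $\alpha\delta/2$ meets the coverage requirement. The optimal length is therefore of exact order $v\sqrt{\log(1/\delta)}$ as $\delta\to0$.

## 5 Selective inference by data fission

Now completely randomize all units, so that $n=N$. Given the data, draw independent vectors $\omega(z)\sim\mathcal N\{0,\hat S(z)/n(z)\}$. The analyst chooses $f$ as any measurable function of $\hat Y+\sqrt{q/p}\,\omega$. Inference uses
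$$\tilde\gamma=f^\top\big(\hat Y-\sqrt{p/q}\,\omega\big),\qquad\tilde v=\hat v/\sqrt q .$$
This is the construction of Rasines and Young (2023) and Leiner et al. (2021) with Neyman's covariance estimator. Its standard error matches that of holding out a fraction $q$ of each arm.

**Theorem 4 (Exact worst-case error of data fission).** *Fix $Q\ge2$ and suppose $M_N^4/\min_zn(z)\to0$. For $c>\sqrt{2(1+pd)}$,*
$$\limsup_{N\to\infty}\ \sup\ \mathbb P(\tilde\gamma-\gamma>c\tilde v)\le\mathbb P(p\chi^2_d+\xi_+^2>c^2),$$
*where the supremum is over all such rules and all populations satisfying Condition 1. The same holds for $\gamma-\tilde\gamma$. For every $Q\ge2$, the bound is attained along a sequence with bounded $M_N$.*

For one outcome and $p=1/2$, the formulas give the following values.

| Method | Worst one-sided error at $c=1.96$ | Sharp critical value for 2.5% |
|---|---|---|
| Splitting, independent sampling | 2.5% | 1.96 |
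| Fission, complete randomization | 4.3% | 2.17 |
| Splitting, complete randomization | 10.5% | 2.67 |

The two strategies are equivalent in the Gaussian model with known covariance, but here they differ. Unit-level exploratory outcomes can reveal unobserved potential outcomes of the same units, while perturbed means reveal much less.

## 6 Discussion

Under complete randomization, sample splitting and data fission both need a correction. The correction grows with the number of outcomes but not with the number of treatments.

Three questions remain. First, our sharp results concern one-sided and equal-tailed inference. For the total two-sided error of splitting, Theorem 1 and Lemma 1 place the worst case between $\bar\Phi(c-b)+\bar\Phi(c+b)$ and $\bar\Phi(c-b)+\bar\Phi(c)$, and we have not closed this gap. Second, a procedure tailored to one known selection rule may beat the bounds of Section 4. Third, Theorem 4 is proved only for fixed $Q$.

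## A General results on adaptively chosen Gaussian functionals

**Theorem 5.** *Let $A$ and $B$ be positive semidefinite matrices with $A+B\preccurlyeq I$. Let $m\sim\mathcal N(0,A)$, let $b=\sqrt{\operatorname{tr}A}$, and define*
$$\Psi(m,y)=\max_{|u|=1}\big\{u^\top m+y\sqrt{u^\top Bu}\big\}.$$
*Then $\mathbb P\{\Psi(m,\xi)>b+t\}\le\bar\Phi(t)$ for every $t\ge\kappa(b)$.*

We use two facts about the standard Gaussian measure $\nu$. Ehrhard's (1983) inequality states that, for convex sets $C,C'$ of positive measure and $\lambda\in(0,1)$,
$$\Phi^{-1}\nu\{\lambda C+(1-\lambda)C'\}\ge\lambda\Phi^{-1}\nu(C)+(1-\lambda)\Phi^{-1}\nu(C').$$
The isoperimetric inequality (Borell, 1975) states that the closed $r$-neighborhood of $C$ has measure at least $\Phi\{\Phi^{-1}\nu(C)+r\}$.

*Proof.* **A deterministic inequality.** We claim that for every $m$ and $y>0$,
$$\Psi(m,y)_+^2+\Psi(m,-y)_+^2\le(|m|+y)^2+(|m|-y)_+^2.\tag{4}$$
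The ellipsoid $\mathcal E=\{yB^{1/2}w:|w|\le1\}$ lies in the ball of radius $y$, and $y\sqrt{u^\top Bu}=\max_{e\in\mathcal E}u^\top e$. Hence $\Psi(m,y)=|m+e|$ for some $e\in\mathcal E$.

Put $r=\min(1,|m|/y)$. Since $re\in\mathcal E$, we have $\Psi(m,-y)\le|m-re|$. The left side of (4) is therefore at most
$$2|m|^2+2(1-r)m^\top e+(1+r^2)|e|^2\le2|m|^2+2(1-r)|m|y+(1+r^2)y^2 .$$
The last expression equals $(|m|+y)^2+(|m|-ry)^2$, which proves (4).

**A second moment bound.** Let $W=\Psi(m,\xi)$ and $J(\beta)=\mathbb E(\beta+\xi)_+^2$. Averaging (4) over $y=|\xi|$ gives $\mathbb E(W_+^2\mid m)\le J(|m|)$.

The derivative of $J(\sqrt x)$ at $x=\beta^2$ is $\Phi(\beta)+\phi(\beta)/\beta$. Its derivative in $\beta$ is $-\phi(\beta)/\beta^2<0$, so $J(\sqrt x)$ is concave. Since $\mathbb E|m|^2=b^2$, Jensen's inequality gives
$$\mathbb EW_+^2\le J(b).\tag{5}$$

**From the moment to the tail.** Write $m=A^{1/2}g$ with $g$ standard Gaussian. Then $W$ is a maximum of linear functions of $(g,\xi)$ whose gradients have squared norm $u^\top(A+B)u\le1$. Thus $W$ is a convex, 1-Lipschitz function of $(g,\xi)$.

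Let $h(y)$ be the $\Phi(y)$-quantile of $W$, so that $W$ is distributed as $h(\xi)$. The set $C_y=\{W\le h(y)\}$ is convex and has measure at least $\Phi(y)$.

- On $\lambda C_y+(1-\lambda)C_{y'}$ we have $W\le\lambda h(y)+(1-\lambda)h(y')$. By Ehrhard's inequality, $h$ is convex.
- On the $r$-neighborhood of $C_y$ we have $W\le h(y)+r$. By isoperimetry, $h(y+r)\le h(y)+r$.

Since $h$ is also nondecreasing, it has a supporting line at $t$ with slope $s\in[0,1]$.

Suppose that $h(t)>b+t$. Then $h(y)>b+t+s(y-t)$ for all $y$, so
$$\mathbb EW_+^2>\psi(s):=\mathbb E\{b+t+s(\xi-t)\}_+^2 .$$
The function $\psi$ is convex. Because $t\ge\kappa(b)$,
$$\psi'(1)=2\,\mathbb E\{(b+\xi)_+(\xi-t)\}=2\big[\Phi(b)-t\{b\Phi(b)+\phi(b)\}\big]\le0 .$$
Hence $\psi(s)\ge\psi(1)=J(b)$, contradicting (5). Therefore $h(t)\le b+t$, which is the assertion. ∎

## B Technical proofs

### B.1 Preliminaries: probabilistic results in randomized experiments

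Let $\pi$ be a uniform permutation of $\{1,\dots,n\}$. We use two known results.

**(P1)** If $|a_{ki}|\le a$ and $W=\sum_ka_{k\pi(k)}$ has standard deviation $s>0$, then the Kolmogorov distance between $(W-\mathbb EW)/s$ and $\mathcal N(0,1)$ is at most $Ca/s$. This follows from Bolthausen's (1984) bound $C\sum|\tilde a_{ki}|^3/(ns^3)$, because the doubly centered array satisfies $|\tilde a_{ki}|\le4a$ and $\sum\tilde a_{ki}^2=(n-1)s^2$.

**(P2)** The spectral gap of random transpositions (Diaconis and Shahshahani, 1981) gives, for every function $T$,
$$\operatorname{Var}T(\pi)\le\frac1{2n}\sum_{k<l}\mathbb E\{T(\pi\circ(k\,l))-T(\pi)\}^2.$$
In particular, if each such difference is at most $a_k+a_l$ in absolute value, then $\operatorname{Var}T\le\sum_ka_k^2$.

In the next two lemmas, Condition 3 holds and limits are taken along an arbitrary sequence of members of $\mathcal C_N$. Recall (3), and put $\sigma^2=1-u^\top Ru$. Conditions 1 and 2 give $|x_i|\le M_N$ and $|u(z)|^2/n(z)\le\ell_N^2$.

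**Lemma 1 (Conditional normal approximation).** *We have $\hat v/v\to1$ in probability. The Lévy distance between the conditional law of $(\hat\gamma-\gamma)/v$ given $\mathcal F$ and $\mathcal N(u^\top m,\sigma^2)$ tends to zero in probability. Both statements also hold when $n=N$, $f$ is deterministic and $M_N^2\ell_N\to0$.*

*Proof.* Label the hold-out positions $k=1,\dots,n$, with arms $z_k$. Given $\mathcal F$, a uniform bijection $\pi$ fills them with the units of $H$, and
$$\frac{\hat\gamma-\gamma}{v}=\sum_ka_{k\pi(k)},\qquad a_{ki}=\frac{u(z_k)^\top y_i(z_k)}{\sqrt{n(z_k)}},\qquad|a_{ki}|\le M_N\ell_N .$$
The conditional mean is $u^\top m$. By Neyman's formula, the conditional variance is
$$s^2=\sum_zu(z)^\top S_H(z)u(z)-u^\top R_Hu,$$
where $S_H(z)$ and $R_H$ are the sample covariance matrices of $y_i(z)$ and $x_i$ over $i\in H$.

Hoeffding's (1963) inequality for sampling without replacement, with a union bound over $Q\le N$ arms, gives
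$$\max_z\|S_H(z)-I\|=O_{\mathbb P}\big(M_N^2\sqrt{\log N/N}\big)=o_{\mathbb P}(1).$$
The expected squared Frobenius norm of $n^{-1}\sum_{i\in H}x_ix_i^\top-R$ is at most $M_N^4/n$. The mean of $x_i$ over $H$ is $m/\sqrt n$, and $\mathbb E|m|^2\le d$. Hence $\|R_H-R\|=o_{\mathbb P}(1)$. It follows that $s^2=\sigma^2+o_{\mathbb P}(1)$, however $u$ is chosen.

If $s^2\ge M_N\ell_N$, then (P1) bounds the distance to $\mathcal N(u^\top m,s^2)$ by $C\sqrt{M_N\ell_N}$. Otherwise, Chebyshev's inequality places both laws within Lévy distance $(M_N\ell_N)^{1/3}$ of the point mass at $u^\top m$. This proves the approximation.

Finally, $\hat v^2/v^2$ is the sum over $z$ of the sample variances of $u(z)^\top y_i(z)$ in arm $z$. Its conditional mean is $\sum_zu(z)^\top S_H(z)u(z)=1+o_{\mathbb P}(1)$. Replacing one unit in arm $z$ changes it by at most $4M_N^2|u(z)|^2/n(z)$. By (P2), its conditional variance is at most
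$$16M_N^4\sum_z|u(z)|^4/n(z)\le16M_N^4\ell_N^2\to0.$$
When $n=N$, the same argument applies with $m=0$, $S_H(z)=NI/(N-1)$ and $R_H=NR/(N-1)$. ∎

Append $N$ zero coordinates to every $x_i$, so that the dimension diverges. Define $\Psi$ as in Theorem 5 with $B=I-R$, and let $m^*\sim\mathcal N(0,pR)$.

**Lemma 2 (Gaussian replacement in any dimension).** *The bounded Lipschitz distance between the laws of $\Psi(m,\xi)$ and $\Psi(m^*,\xi)$ tends to zero.*

*Proof.* Work in an eigenbasis of $R$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Fix $k\ge0$, and let a prime denote projection onto the coordinates after the $k$th. Since $\operatorname{Cov}(m)=\{(N-n)/(N-1)\}R$,
$$\mathbb E|m'|^2=r_k^2+o(1),\qquad r_k^2:=p\Big(d-\sum_{j\le k}\lambda_j\Big).$$

Exchanging $i\in H$ with $j\notin H$ changes $|m'|^2$ by $2m'^\top\Delta_{ij}+|\Delta_{ij}|^2$, where $\Delta_{ij}=(x_j'-x_i')/\sqrt n$. We have $|\Delta_{ij}|^4\le16M_N^4/n^2$ and
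$$\sum_{i,j=1}^N(m'^\top\Delta_{ij})^2=\frac{2N^2}{n}m'^\top Rm'\le\frac{2N^2}{n}\lambda_{k+1}|m|^2 .$$
Applying (P2) to permutations of all $N$ units gives
$$\operatorname{Var}|m'|^2\le C(\lambda_{k+1}+M_N^4/N),\tag{6}$$
with $C$ depending only on $p$ and $d$. For the Gaussian vector, $\mathbb E|m^{*\prime}|^2=r_k^2$ and $\operatorname{Var}|m^{*\prime}|^2\le2d\lambda_{k+1}$.

Now let $k\ge1$, so that $\lambda_{k+1}\le d/k$ by (2). Define
$$\Psi_k(w,y)=\max_{u_0^2+\dots+u_k^2=1}\Big\{u_0r_k+\sum_{j=1}^ku_jw_j+y\Big(1-\sum_{j=1}^k\lambda_ju_j^2\Big)^{1/2}\Big\}.$$
Then
$$|\Psi(w,y)-\Psi_k(w,y)|\le\big||w'|-r_k\big|+|y|\sqrt{d/k}.$$
Since $(|w'|-r_k)^4\le(|w'|^2-r_k^2)^2$, the expectation of this bound at $y=\xi$ is at most $Ck^{-1/4}+o(1)$, for both $w=m$ and $w=m^*$.

Every subsequence has a further subsequence along which $\lambda_1,\dots,\lambda_k$ converge. Along it, (P1) and the Cramér–Wold device show that $(m_1,\dots,m_k)$ and $(m_1^*,\dots,m_k^*)$ have the same Gaussian limit. The function $\Psi_k$ is jointly continuous in $w_1,\dots,w_k$, $y$ and $\lambda_1,\dots,\lambda_k$. So $\Psi_k(m,\xi)$ and $\Psi_k(m^*,\xi)$ also have the same limit. The limit superior of the distance in the lemma is thus at most $2Ck^{-1/4}$. Let $k\to\infty$. ∎

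### B.2 Proof of Theorem 1

**Upper bound.** It suffices to consider an arbitrary sequence in $\mathcal C_N$. Choose $\epsilon>0$ with $c-2\epsilon\ge b+\kappa(b)$. Since $u^\top m+\sigma\xi\le\Psi(m,\xi)$, Lemmas 1 and 2 give
$$\mathbb P(\hat\gamma-\gamma>c\hat v)\le\mathbb P\{\Psi(m,\xi)>c-\epsilon\}+o(1)\le\mathbb P\{\Psi(m^*,\xi)>c-2\epsilon\}+o(1).$$
By (2), Theorem 5 applies with $A=pR$ and $B=I-R$. It bounds the last probability by $\bar\Phi(c-2\epsilon-b)$. Let $\epsilon\to0$. For the other tail, replace $f$ by $-f$.

**Attainment.** Let $K\to\infty$ through powers of two. Divide the population into $K2^d$ equal groups indexed by $k\le K$ and $s\in\{-1,1\}^d$. In group $(k,s)$, set
$$Y_i(z)=(1+k/K)\,g_{\{k\}}(z)\,s .$$
Each unit thus responds to one factor. Here $\bar Y(z)=0$, all $S(z)$ equal the same multiple of $I_d$, and we may take $M_N=2\sqrt d$. Orthogonality of the contrasts gives $\lambda_1\le4/K$.

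The magnitude of an observed outcome reveals $k$. Its signs, together with the treatment, then reveal $s$. The analyst can therefore compute
$$f(z)=-\sum_{i\notin H}Y_i(z)=\sum_{i\in H}Y_i(z)$$
from the exploratory pairs. If this vanishes, take any main effect instead.

The vector has the form $f(z)=\sum_kg_{\{k\}}(z)w_k$, so $|f(z)|^2\le K|f|^2/Q$. Condition 2 therefore holds with $\ell_N^2=K/n\to0$. Moreover, $u=m/|m|$ whenever $m\ne0$. By (6) with $k=0$, we have $u^\top m=|m|\to b$ in probability. Also $\sigma^2\ge1-4/K\to1$. Lemma 1 gives the limit $\mathcal N(b,1)$. ∎

### B.3 Proof of Corollary 1

Write $f=\sum_{\mathcal K\in\hat{\mathbb M}}w_{\mathcal K}g_{\mathcal K}$. As in Lemma 1 of Shi et al. (2023), $f(z)^2\le s_N\sum w_{\mathcal K}^2=s_N|f|^2/Q$. Condition 2 thus holds with $\ell_N^2=Cs_N/N\to0$, and Theorem 1 applies. ∎

### B.4 Proof of Theorem 2

**A prior on populations.** Put $D=Qd$ and $v_0=n_2^{-1/2}$. Let the stacked potential outcomes be $Y_i=\mu+\varepsilon_i\in\mathbb R^D$. Here $\mu\sim\mathcal N(0,NI)$ and $\varepsilon_i\sim\mathcal N(0,I)$ are independent of each other and of the design.

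Write the observed arm means in the two parts as $\mu+X_1/\sqrt{n_1}$ and $\mu+X_2/\sqrt{n_2}$. Let $\bar\varepsilon$, $\bar\varepsilon_1$ and $\bar\varepsilon_2$ average the complete vectors $\varepsilon_i$ over all, exploratory and hold-out units. Set $G=\sqrt{Npq}\,(\bar\varepsilon_2-\bar\varepsilon_1)$.

Given the design, the $D$ coordinates of $(G,X_1,X_2)$ are independent centered normal triples with unit variances and
$$\operatorname{Cov}(X_{1j},X_{2j})=0,\qquad\operatorname{Cov}(G_j,X_{1j})=-\sqrt{q/Q},\qquad\operatorname{Cov}(G_j,X_{2j})=\sqrt{p/Q}=b/\sqrt D .$$
The rest of the data consists of the design and the residuals from the observed arm means in each part. These are independent of $(\mu,G,X_1,X_2)$, and we suppress them.

**A family of rules.** For fixed $a\in\mathbb R$ and $s=\pm1$, let
$$F=sG+\big(s\sqrt{q/Q}+a/\sqrt D\big)X_1,\qquad f=F/|F| .$$
For each fixed $(\mu,\varepsilon)$, this is a selection rule. Denote the resulting joint law by $\Pi_{a,s}$.

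Gaussian tail bounds give $\max_z\|S(z)-I\|=o_{\mathbb P}(1)$. They also show that the largest entries of $F$ and of the $\varepsilon_i$ are $O_{\mathbb P}(\sqrt{\log N})$. Since $|F|^2/D\to1$ in probability, Conditions 1 and 2 hold with probability tending to one. Where Condition 2 fails, replace $f$ by a fixed admissible vector. This shows that $\Pi_{a,s}$ is within $o(1)$ in total variation of a mixture of members of $\mathcal C_N$.

Put $\theta=f^\top\mu$. Since $G$ is independent of $\bar\varepsilon$, the independent terms $F_j\bar\varepsilon_j$ have mean $O\{\sqrt{n_1/D}/N\}$ and variance $O(1/N)$. Hence $f^\top\bar\varepsilon=O_{\mathbb P}(N^{-1/2})$. As $Q\to\infty$, this gives
$$\gamma=\theta+o_{\mathbb P}(v_0),\qquad v=v_0\{1+o_{\mathbb P}(1)\}.\tag{7}$$

**Reduction to a shift experiment.** Let $P_{a,\beta}$ be the following law. The vector $\mu$ is as above, and $f$ is independent and uniform on the unit sphere. Given $(\mu,f)$, the vectors $X_1\sim\mathcal N(af,I)$ and $X_2\sim\mathcal N(\beta f,I)$ are independent. We claim that, as laws of $(\mu,f,X_1,X_2)$,
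$$\|\Pi_{a,s}-P_{a,sb}\|_{\rm TV}\to0.\tag{8}$$

Under $\Pi_{a,s}$,
$$\operatorname{Var}F_j=1-q/Q+a^2/D,\qquad\operatorname{Cov}(F_j,X_{1j})=a/\sqrt D,\qquad\operatorname{Cov}(F_j,X_{2j})=sb/\sqrt D .$$
Compare this with the model in which $F\sim\mathcal N(0,I)$ and, given $F$, the vectors $X_1,X_2$ are independent normal with identity covariance and means $aF/\sqrt D$ and $sbF/\sqrt D$. The two $3\times3$ covariance matrices converge to $I$ and differ by $O(1/D)$. The total Kullback–Leibler divergence is thus $D\cdot O(D^{-2})\to0$.

Replacing $F/\sqrt D$ by $f$ in the conditional means costs at most $(|a|+b)\,\mathbb E\big||F|/\sqrt D-1\big|\to0$ in total variation. This proves (8).

**A two-point argument.** Fix $\epsilon>0$. The validity of $U$, together with (7) and (8), gives
$$P_{a,-b}(U<\theta-\epsilon v_0)\le\alpha+o(1)$$
for every fixed $a$. The likelihood ratio of $P_{a,\beta}$ to $P_{a,-b}$ is that of $\mathcal N(\beta,1)$ to $\mathcal N(-b,1)$, evaluated at $f^\top X_2$. The Neyman–Pearson lemma yields
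$$P_{a,\beta}(U<\theta-\epsilon v_0)\le\Phi(|\beta+b|-c_\alpha)+o(1).\tag{9}$$

Put $h=2b+t+3\epsilon$. Under $P_{0,b}$, substitute
$$\mu\mapsto\mu+hv_0f,\qquad X_1\mapsto X_1-h\sqrt{p/q}\,f,\qquad X_2\mapsto X_2-hf .$$
The observed data are unchanged, and $\theta$ increases by $hv_0$. The shift changes the conditional law of $\mu$ by at most $hv_0/\sqrt N$ in total variation. The new variables therefore have law within $o(1)$ of $P_{a,\beta}$, with $a=-h\sqrt{p/q}$ and $\beta=b-h$. By (9),
$$P_{0,b}\{U<\theta+(2b+t+2\epsilon)v_0\}\le\Phi(t+3\epsilon-c_\alpha)+o(1).$$

By (7) and (8), the same bound holds for $\Pi_{0,1}\{U\le\gamma+(2b+t)v\}$. An infimum is at most a mixture average, so letting $\epsilon\to0$ proves the bound in (i). Attainment follows from $\hat v/v\to1$ and Theorem 1 at values of $c$ approaching $b+t-c_\alpha$.

For (ii), the assumptions imply $\liminf_N\inf_{\mathcal C_N}\mathbb P(U\le\gamma+wv)\ge1-\alpha$. Part (i) with $t=(w-2b)_+$ gives $t\ge2c_\alpha>0$. Hence $w\ge2b+2c_\alpha$. ∎

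### B.5 Proof of Theorem 3

Use the prior of Section B.4 with $Q=2$ and $d=1$. Let $\hat\gamma_{\rm all}$ be the difference in means based on all $N$ units. Let $\check Y(z)$ be the mean of $Y_i(z)$ over the $n_1$ exploratory units *not* assigned to $z$. Put
$$\Delta=\check Y(1)-\check Y(0)-\gamma .$$
Neither $\Delta$ nor $\gamma-\hat\gamma_{\rm all}$ involves $\mu$. Given the design, they are centered and jointly normal, with
$$\operatorname{Var}\Delta=\frac{2(2-p)}{pN},\qquad\operatorname{Var}(\gamma-\hat\gamma_{\rm all})=\operatorname{Cov}(\Delta,\gamma-\hat\gamma_{\rm all})=\frac2N .$$
Let $V=\Delta/\sqrt{\operatorname{Var}\Delta}$ and $\rho=\sqrt{p/(2-p)}$. Then
$$\gamma=\hat\gamma_{\rm all}+\sqrt{2/N}\,\big(\rho V+\sqrt{1-\rho^2}\,V'\big),\tag{10}$$
where $V$ and $V'$ are independent standard normal variables.

The pair $(V,V')$ is independent of the design. It is also independent of the residuals from the pooled arm means, because it weights all observed outcomes within an arm equally. Given the design and all $\varepsilon_i$, the pooled means have a law within $o_{\mathbb P}(1)$ of $\mathcal N(0,NI)$ in total variation. Hence, up to $o(1)$ in total variation, the observed data are independent of $(V,V')$.

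For each fixed population, the event $\mathcal A=\{V>c_{2\delta}\}$ belongs to $\mathcal F$. Given the population, $V$ is a permutation sum with mean zero and entries $O_{\mathbb P}(\sqrt{\log N/N})$. By Neyman's formula and the law of large numbers, its conditional variance tends to one in prior probability. By (P1), the conditional probability of $\mathcal A$ tends to $2\delta$ in prior probability.

The coverage assumption thus applies outside a set of populations of vanishing prior probability. Averaging over the prior gives
$$\mathbb P(U<\gamma\mid\mathcal A)\le\alpha+o(1).$$

Put $h_N=\rho c_{2\delta}\sqrt{2/N}$. By (10), $\gamma>\hat\gamma_{\rm all}+h_N$ on $\mathcal A\cap\{V'>0\}$. Approximate independence gives
$$\mathbb P(U<\gamma\mid\mathcal A)\ge\tfrac12\,\mathbb P(U\le\hat\gamma_{\rm all}+h_N)-o(1).$$
So $\mathbb P(U\le\hat\gamma_{\rm all}+h_N)\le2\alpha+o(1)$. Using $\{V<-c_{2\delta}\}$ in the same way gives $\mathbb P(L\ge\hat\gamma_{\rm all}-h_N)\le2\alpha+o(1)$.

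Consequently $U-L\ge2h_N$ with probability at least $1-4\alpha-o(1)$. Finally, $v^2=\{4+o_{\mathbb P}(1)\}/(qN)$, so in probability
$$2h_N/v\to\sqrt{2pq/(2-p)}>\sqrt{pq}.$$
The conclusion holds on average over the prior, and hence along some sequence of populations satisfying Condition 1. ∎

### B.6 Proof of Theorem 4

**Reduction to a Gaussian limit.** Take any sequence of populations and rules. Pass to a subsequence along which $R$ converges, and denote the limit again by $R$. Let
$$X_N=\big(\sqrt{n(z)}\,S(z)^{-1/2}\{\hat Y(z)-\bar Y(z)\}\big)_z .$$
Apply Lemma 1 with $n=N$ to fixed unit vectors $u$. This gives $X_N\rightsquigarrow X\sim\mathcal N(0,I-R)$, and $S(z)^{-1/2}\hat S(z)S(z)^{-1/2}\to I$ in probability. Since the dimension is fixed, we may replace the standardized noise by an independent $\eta\sim\mathcal N(0,I)$ at a cost of $o(1)$ in total variation.

Put
$$W_{1N}=\sqrt p\,X_N+\sqrt q\,\eta,\qquad W_{2N}=\sqrt q\,X_N-\sqrt p\,\eta=\frac{X_N-\sqrt p\,W_{1N}}{\sqrt q}.$$
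Define $W_1,W_2$ in the same way from $X$. The selected unit vector is a function $u_N(W_{1N})$, and $\sqrt q(\tilde\gamma-\gamma)/v=u_N^\top W_{2N}$.

Realize $X_N\to X$ almost surely. The laws $\mathcal N(\sqrt pX_N,qI)$ then converge in total variation to $\mathcal N(\sqrt pX,qI)$. We can therefore couple the variables so that $\mathbb P(W_{1N}=W_1)\to1$ and $W_{2N}-W_2\to0$ in probability. For any $\epsilon>0$,
$$\mathbb P(\tilde\gamma-\gamma>c\tilde v)\le\mathbb P\{u_N(W_1)^\top W_2>c-\epsilon\}+o(1).$$
No continuity of the rule is needed.

**The Gaussian bound.** The vectors $W_1$ and $W_2$ have covariances $I-pR$ and $I-qR$, and cross-covariance $-\sqrt{pq}\,R$. In an eigenbasis of $R$, set
$$\rho_j=\frac{q\lambda_j}{1-p\lambda_j}\in[0,1],\qquad \zeta_j=-\frac{W_{1j}}{\sqrt{1-p\lambda_j}} .$$
The $\zeta_j$ are independent standard normal variables. Given $W_1$, the $W_{2j}$ are independent with laws $\mathcal N(\sqrt{p\lambda_j\rho_j}\,\zeta_j,\,1-\rho_j)$.

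For any unit vector $u=u(W_1)$, the variable $u^\top W_2$ is therefore distributed as the left side of
$$\sum_ju_j\sqrt{\rho_j}\sqrt{p\lambda_j}\,\zeta_j+\Big(1-\sum_j\rho_ju_j^2\Big)^{1/2}\xi\le\Big(p\sum_j\lambda_j\zeta_j^2+\xi_+^2\Big)^{1/2}.$$
The inequality is Cauchy–Schwarz.

We now use a theorem of Bakirov (1995); see also Theorem 1 of Roosta-Khorasani and Székely (2016). It states that if nonnegative weights $a'$ majorize $a$, then
$$\mathbb P\Big(\sum_j a_j\zeta_j^2>x\Big)\le\mathbb P\Big(\sum_j a'_j\zeta_j^2>x\Big)\qquad\text{for }x>2\sum_j a_j .$$
By (2), $(p\lambda_j)_j$ is majorized by the vector with $d$ entries equal to $p$ and the rest zero. This remains true after adjoining a weight $1$ to both vectors. Apply the theorem separately given $\xi\le0$ and given $\xi>0$, with $x=(c-\epsilon)^2>2(1+pd)$. Letting $\epsilon\to0$ proves the bound. For the other tail, replace $f$ by $-f$.

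**Attainment.** Take equal arm sizes and $Y_i(z)=s_i$, with the $s_i$ evenly distributed over $\{-1,1\}^d$. Then $R$ is a fixed projection of rank $d$. The vector $w=\mathbb E(W_2\mid W_1)$ lies in its range and satisfies $|w|^2\sim p\chi_d^2$.

Let $e$ be a unit vector in the kernel of $R$, and select
$$u=r\,\frac w{|w|}+\sqrt{1-r^2}\,e,\qquad r=\min(1,|w|/c).$$
Then $u^\top W_2=r|w|+\sqrt{1-r^2}\,e^\top W_2$, where $e^\top W_2$ is standard normal and independent of $w$. Up to a null event, this exceeds $c$ exactly when $|w|^2+(e^\top W_2)_+^2>c^2$.

The rule is almost everywhere continuous, and $u^\top W_2$ has no atom at $c$. By the continuous mapping theorem, its error converges to $\mathbb P(p\chi_d^2+\xi_+^2>c^2)$. ∎
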